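# Soft locking in preconditioned subspace iterations: A logarithmic delay and sharp asymptotic convergence factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block preconditioned eigensolvers often stop computing residuals of Ritz vectors deemed converged, but keep these vectors in the Rayleigh–Ritz procedure. We determine what this soft locking costs over many steps, in exact arithmetic, for a symmetric definite pencil and positive definite preconditioners.

Suppose that the locked Ritz values preceding an active one have passed the target eigenvalue, and that the active one lies in the adjacent spectral gap. Then the sharp estimate for preconditioned steepest ascent holds with a delay of at most $\gamma^{-2}\ln K$ steps, where $\gamma$ measures the quality of the preconditioner and $K$ the inaccuracy of the locked vectors. In the class of methods considered, the order $\ln K$ cannot be improved.

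For any initial subspace and any fixed active set, we also bound the asymptotic convergence factors. Among Ritz values with a common limit, their exponents are the slopes of the least concave majorant of the function counting active indices. If the last of these indices is active, block steepest ascent can attain all the factors at once. For LOBPCG, our results are upper bounds.

*Key words:* Symmetric generalized eigenvalue problem, preconditioning, soft locking, implicit deflation, steepest ascent, LOBPCG, multiple eigenvalue

*MSC:* 65F15

## 1 Introduction

Let $A$ and $B$ be real symmetric $n$-by-$n$ matrices with $A>0$, and let $\mu_1\ge\dots\ge\mu_n=\mu_{\min}$ be the eigenvalues of the pencil $B-\mu A$. We seek the $m$ largest ones. For $B>0$, these are the reciprocals of the smallest eigenvalues of $A-\lambda B$. The symmetric positive definite preconditioner $T$, which may change from step to step, is assumed to satisfy

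$$\|I-T^{-1}A\|_A\le\gamma,\qquad 0<\gamma<1. \tag{1}$$

The methods below are invariant under scaling of $T$, so a bound $\kappa>1$ on the condition number of $T^{-1}A$ allows us to take $\gamma=(\kappa-1)/(\kappa+1)$.

The current iterate consists of $A$-orthonormal Ritz vectors $u_1,\dots,u_m$ with Ritz values $\theta_1\ge\dots\ge\theta_m$. The indices in a set $J\subseteq\{1,\dots,m\}$ are called *active*, and the others *locked*. The next iterate consists of the $m$ largest Ritz values $\theta_i'$, and their Ritz vectors, on a trial subspace

$$\mathcal W\supseteq\operatorname{span}\{u_1,\dots,u_m\}+\operatorname{span}\{T^{-1}(Bu_i-\theta_iAu_i):i\in J\}. \tag{2}$$

Equality in (2) gives block steepest ascent. Larger subspaces give the locally optimal block preconditioned conjugate gradient (LOBPCG) method and restarted Davidson methods. We write $\theta_i^{(\ell)}$ for the Ritz values after $\ell$ steps.

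As in the algorithm of Knyazev et al. (2007), $J$ refers to positions in the ordered list of Ritz values. In that algorithm $J$ can only shrink, so it changes at most $m$ times. We keep it fixed.

For consecutive eigenvalues $\mu_k>\mu_{k+1}$ and for $\theta>\mu_{k+1}$, put

$$\varepsilon(\theta)=\frac{\max\{\mu_k-\theta,0\}}{\theta-\mu_{k+1}},\qquad \varepsilon_i=\varepsilon(\theta_i),\qquad \delta=\frac{\mu_k-\mu_{k+1}}{\mu_k-\mu_{\min}}.$$

When all indices are active, Knyazev and Neymeyr (2003) prove that $\varepsilon_j'\le q^2\varepsilon_j$ with $q=1-(1-\gamma)\delta$. Neymeyr (2012) for one vector, and Neymeyr and Zhou (2014) for blocks, replace $q$ by the smaller factor

$$\sigma=\sigma(\gamma)=\frac{(1+\gamma)-\delta(1-\gamma)}{(1+\gamma)+\delta(1-\gamma)}, \tag{3}$$

which is sharp for steepest ascent.

The LOBPCG code tested in Section 5 of Knyazev and Neymeyr (2003), however, freezes converged vectors, so their estimate does not cover it. They also observe that the frozen vectors continue to improve. This suggests our question: *how many steps does freezing cost, and is that cost related to the improvement of the frozen vectors?*

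The technique was later named soft locking; see Knyazev et al. (2007), who report that it does not limit the accuracy of the active vectors and note the lack of theory. Hard locking, where locked vectors serve only as constraints, can limit that accuracy; see D'yakonov and Knyazev (1992) and Stathopoulos (2005).

The closest published estimates known to us are those of Cai et al. (2018) and Zhou et al. (2023) for steepest descent with implicit deflation. To our knowledge, they treat the previously computed eigenvectors as exact. Methods that add one preconditioned residual at a time to a block are also analyzed by Ovtchinnikov and Xanthis (2001) and Ovtchinnikov (2003).

With inexact locked vectors, a single step can make arbitrarily little progress for given $\gamma$ and $\delta$. We show that locked Ritz values above $\mu_k$ can slow a step only by improving in that same step. Their total improvement is bounded, so they cause a bounded delay and leave the asymptotic bound $\sigma^2$ unchanged.

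Locked Ritz values that share the limit $\mu_k$ behave differently. If $s$ Ritz values tend to $\mu_k$ and only the last $a\ge1$ of them are active, the worst-case asymptotic factor is exactly $\sigma^{2a/s}$, for the active and the locked ones alike.

Section 2 recalls the estimate without locking. Section 3 bounds the delay. Section 4 derives the asymptotic factors for an arbitrary active set, and Section 5 gives examples proving sharpness.

## 2 Preconditioned steepest ascent

The substitution $x=A^{1/2}u$ and a shift by $\mu_{\min}$ reduce the pencil to the matrix

$$M=A^{-1/2}BA^{-1/2}-\mu_{\min}I.$$

All our estimates are invariant under this change. In the proofs, we therefore assume that $A=I$, $B=M\ge0$, $\mu_{\min}=0$, and $\|I-T^{-1}\|\le\gamma$. We write $\mu(x)$ for the Rayleigh quotient and $P_{\mathcal W}$ for the orthogonal projector onto $\mathcal W$.

The residuals $r_i=Mu_i-\theta_iu_i$ are orthogonal to $u_1,\dots,u_m$. By (1) and (2),

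$$\operatorname{dist}(r,\mathcal W)\le\gamma\|r\|\qquad\text{for all } r\in\operatorname{span}\{r_i:i\in J\}. \tag{4}$$

For one vector there is a converse, as in Neymeyr (2001). If $\|r-d\|\le\gamma\|r\|$, then a multiple $E$ of a Householder reflection satisfies $Er=r-d$ and $\|E\|\le\gamma$. Thus, $d=T^{-1}r$ for the preconditioner $T=(I-E)^{-1}$, which satisfies (1).

The only nonelementary result we use is Theorem 2.2 of Neymeyr (2012). Its statement is invariant under shifts, and in our notation it reads as follows.

*If $\mu_{k+1}<\mu(x)\le\mu_k$ and $T$ satisfies (1), then the largest Ritz value $\theta^+$ on $\operatorname{span}\{x,T^{-1}(Mx-\mu(x)x)\}$ satisfies*

$$\varepsilon(\theta^+)\le\sigma(\gamma)^2\,\varepsilon(\mu(x)). \tag{5}$$

The following lemma is a form of the block estimate of Neymeyr and Zhou (2014). We include a derivation from (5).

**Lemma 1** *Let $\mathcal X\subseteq\mathcal W$ be subspaces such that $\operatorname{dist}(Mx,\mathcal W)\le\gamma\operatorname{dist}(Mx,\mathcal X)$ for all $x\in\mathcal X$. Let $\xi_i$ and $\omega_i$ be the $i$-th largest Ritz values on $\mathcal X$ and $\mathcal W$. If $\xi_i>\mu_{k+1}$, then $\varepsilon(\omega_i)\le\sigma(\gamma)^2\varepsilon(\xi_i)$.*

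PROOF. In the span of the first $i$ Ritz vectors of $\mathcal X$, choose a unit vector $x$ orthogonal to the first $i-1$ Ritz vectors of $\mathcal W$. Then $\mu(x)\ge\xi_i$, and $x$ lies in the span $\mathcal W_-$ of the remaining Ritz vectors of $\mathcal W$. On $\mathcal W_-$, the Rayleigh quotient is at most $\omega_i$. If $\mu(x)\ge\mu_k$, there is nothing to prove.

Otherwise, let $r=Mx-\mu(x)x$ and $d=P_{\mathcal W}r$. Since $\mathcal W_-$ is invariant under $P_{\mathcal W}M$, it contains $d$. Moreover,

$$\|r-d\|=\operatorname{dist}(Mx,\mathcal W)\le\gamma\operatorname{dist}(Mx,\mathcal X)\le\gamma\|r\|.$$

Hence (5) applies to $\operatorname{span}\{x,d\}$, with $\theta^+\le\omega_i$. The claim follows because $\varepsilon$ is nonincreasing. □

## 3 Locked Ritz values above the target eigenvalue

Suppose that the first $p$ Ritz values exceed $\mu_k$. We measure their improvement in one step, and their initial room for improvement, by

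$$F=\prod_{i=1}^p\frac{\theta_i'-\mu_k}{\theta_i-\mu_k},\qquad K=\prod_{i=1}^p\frac{\mu_i-\mu_k}{\theta_i^{(0)}-\mu_k}. \tag{6}$$

Both numbers are at least one, and both equal one if $p=0$. For $z\ge0$, define

$$\gamma_z=\sqrt{1-(1-\gamma^2)e^{-z}},\qquad S(z)=\sigma(\gamma_z),$$

so that $S(0)=\sigma$.

**Theorem 2** *Assume (1) and (2). Let $0\le p<j\le m$, and let the indices $p+1,\dots,j$ be active. Assume that $\theta_j^{(0)}>\mu_{k+1}$ and, if $p>0$, that $\theta_p^{(0)}>\mu_k$. Then in every step*

$$\varepsilon_j'\le S(\ln F)^2\,\varepsilon_j, \tag{7}$$

*and for all $\ell\ge1$*

$$\varepsilon_j^{(\ell)}\le S\!\left(\frac{\ln K}{\ell}\right)^{2\ell}\varepsilon_j^{(0)}\le\sigma^{2(\ell-\gamma^{-2}\ln K)}\,\varepsilon_j^{(0)}. \tag{8}$$

The proof rests on two lemmas. Let $\mathcal V$ be the orthogonal complement of $u_1,\dots,u_p$ in $\mathcal W$. For $x\in\mathcal V$, put $b_i=b_i(x)=(u_i,Mx)$, $i\le p$. The first lemma shows that this coupling forces the leading Ritz values to improve.

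**Lemma 3** *Let $x\in\mathcal V$ be a unit vector. If $\theta_p>0$, then*

$$\sum_{i=1}^p(\theta_i'-\theta_i)\ge\sum_{i=1}^p\frac{b_i^2}{\theta_i}. \tag{9}$$

*If $\theta_p>\mu_k$, then also*

$$F\ge1+\sum_{i=1}^p\frac{b_i^2}{\theta_i(\theta_i-\mu_k)}. \tag{10}$$

PROOF. Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p)$ and $c=\Theta^{-1/2}b$. The matrix of $M$ on $\operatorname{span}\{u_1,\dots,u_p,x\}$ is positive semidefinite, so $\mu(x)\ge\|c\|^2$. Therefore,

$$\begin{pmatrix}\Theta&b\\ b^T&\mu(x)\end{pmatrix}\ge GG^T,\qquad G=\begin{pmatrix}\Theta^{1/2}\\ c^T\end{pmatrix}.$$

By the Courant–Fischer principle, $\theta_i'$ is at least the $i$-th largest eigenvalue of $G^TG=\Theta+cc^T$. Taking the trace of this matrix gives (9). Taking the determinant of the positive definite matrix $\Theta-\mu_kI+cc^T$ gives (10). □

The second lemma removes the first $p$ vectors from the step, at the price of a worse preconditioner. We embed $\mathbb R^n$ in $\mathbb R^n\oplus\mathbb R^p$ and set $\widetilde M=M\oplus0$. This matrix has the same distinct eigenvalues as $M$, so $\varepsilon$ and $\delta$ are unchanged.

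**Lemma 4** *Let $p=0$ or $\theta_p>\mu_k$. There is a subspace $\widetilde{\mathcal W}\subseteq\mathbb R^{n+p}$, on which $\widetilde M$ has Ritz values $\omega_1\ge\omega_2\ge\dots$, such that:*

*(i) $u_{p+1},\dots,u_m\in\widetilde{\mathcal W}$;*

*(ii) $\operatorname{dist}(r,\widetilde{\mathcal W})\le\gamma_{\ln F}\|r\|$ for all $r\in\operatorname{span}\{r_i:i\in J\}$;*

*(iii) $\theta_{p+i}'\ge\min\{\omega_i,\mu_k\}$ for $1\le i\le m-p$, and $\omega_1>\mu_k$ implies $\theta'_{p+1}>\mu_k$.*

PROOF. Let $\widetilde{\mathcal W}=L\mathcal V$, where $L$ is the injective linear map

$$Lx=\left(x-\sum_{i=1}^p\frac{b_i}{\theta_i}u_i\right)\oplus\left(\frac{b_i}{\theta_i}\sqrt{\frac{\mu_k}{\theta_i-\mu_k}}\right)_{i=1}^p.$$

Expanding the scalar products and using (10), we obtain

$$(Lx,\widetilde MLx)=(x,Mx)-\sum_{i=1}^p\frac{b_i^2}{\theta_i},\qquad \|Lx\|^2=\|x\|^2+\sum_{i=1}^p\frac{b_i^2}{\theta_i(\theta_i-\mu_k)}\le F\|x\|^2. \tag{11}$$

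All $b_i$ vanish on the Ritz vectors $u_{p+1},\dots,u_m$, which proves (i).

For (ii), let $r\ne0$ and $d=P_{\mathcal W}r$. As $r$ is orthogonal to all $u_i$, we have $d\in\mathcal V$ and $(r,Ld)=(r,d)=\|d\|^2$. By (11) and (4),

$$\frac{(r,Ld)^2}{\|r\|^2\|Ld\|^2}\ge\frac{\|d\|^2}{F\|r\|^2}\ge\frac{1-\gamma^2}{F}=1-\gamma_{\ln F}^2.$$

For (iii), let $0\le t\le\mu_k$, $x\in\mathcal V$, and $y\in\operatorname{span}\{u_1,\dots,u_p\}$. Minimizing over $y$ gives the first inequality in

$$(x+y,(M-tI)(x+y))\ge(x,(M-tI)x)-\sum_{i=1}^p\frac{b_i^2}{\theta_i-t}\ge(Lx,(\widetilde M-tI)Lx).$$

The second follows from (11) and

$$\frac1{\theta_i-t}=\frac1{\theta_i}+\frac{t}{\theta_i(\theta_i-t)}\le\frac1{\theta_i}+\frac{t}{\theta_i(\theta_i-\mu_k)}.$$

For $t=\min\{\omega_i,\mu_k\}$, the form $(Lx,(\widetilde M-tI)Lx)$ is nonnegative on an $i$-dimensional subspace of $\mathcal V$. Hence $M-tI$ is nonnegative on a $(p+i)$-dimensional subspace of $\mathcal W$, and $\theta'_{p+i}\ge t$.

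If $\omega_1>\mu_k$, the same argument with $t=\mu_k$ gives a $(p+1)$-dimensional subspace on which $M-\mu_kI$ is positive definite. □

PROOF of Theorem 2. The Ritz values do not decrease, so the assumptions persist. By Lemma 4(i),(ii), we may apply Lemma 1 to $\widetilde M$, the subspaces $\operatorname{span}\{u_{p+1},\dots,u_j\}\subseteq\widetilde{\mathcal W}$, and the constant $\gamma_{\ln F}$. This gives $\varepsilon(\omega_{j-p})\le S(\ln F)^2\varepsilon_j$, and (7) follows from Lemma 4(iii).

Let $z_1,\dots,z_\ell$ be the values of $\ln F$ in the first $\ell$ steps. The products in (6) telescope and $\theta_i^{(\ell)}\le\mu_i$, so

$$z_1+\dots+z_\ell\le\ln K. \tag{12}$$

With $\sigma_0=(1-\delta)/(1+\delta)$, we have $\sigma(\gamma)=(\sigma_0+\gamma)/(1+\sigma_0\gamma)$. This function is increasing and concave, and so is $z\mapsto\gamma_z$. Thus, $S$ and $\ln S$ are increasing and concave. Jensen's inequality, (7), and (12) give the first bound in (8).

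Finally, $S'(0)=(1-\sigma^2)/(2\gamma)$. Since $\sigma\ge\gamma$ and $1-\sigma^2\le-2\ln\sigma$,

$$\ln S(z)\le\ln\sigma+\frac{1-\sigma^2}{2\gamma\sigma}\,z\le(1-\gamma^{-2}z)\ln\sigma.$$

This gives the second bound. □

**Remark 5** *The delay $\gamma^{-2}\ln K$ involves neither $\delta$ nor the desired accuracy, and the locked residuals need not be small. For example, if each of the first $p$ Ritz values has covered half the distance from $\mu_k$ to its eigenvalue, the delay is at most $p\gamma^{-2}\ln2$ steps. For small $\gamma$, the first bound in (8) is the more informative one. Charging slow steps to a determinant is a familiar idea in quasi-Newton theory; see Byrd and Nocedal (1989).*

## 4 Locking inside a multiple eigenvalue

If part of a multiple eigenvalue $\mu_k$ is locked, the corresponding Ritz values can never exceed $\mu_k$. The active Ritz values that follow them can then converge only by pushing them forward. We therefore estimate all these errors together.

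**Theorem 6** *Assume (1) and (2). Let $0\le p<j\le m$, $\theta_j^{(0)}>\mu_{k+1}$, $\varepsilon_j^{(0)}\le1/3$, and, if $p>0$, $\theta_p^{(0)}>\mu_k$. Let $\ell\ge1$ and $\theta_{p+1}^{(\ell)}\le\mu_k$, which is automatic if $\mu_{p+1}=\mu_k$. Let $\alpha\in[0,1]$ satisfy*

$$|J\cap\{h+1,\dots,j\}|\ge\alpha\,(j-h),\qquad p\le h<j. \tag{13}$$

*Then, for every $0<\beta\le1/2$,*

$$\sum_{i=p+1}^j\big(\varepsilon_i^{(\ell)}\big)^\beta\le\left(1-\alpha+\alpha\,S\!\left(\frac{\ln K}{\ell}\right)^{2\beta}\right)^{\ell}\sum_{i=p+1}^j\big(\varepsilon_i^{(0)}\big)^\beta. \tag{14}$$

PROOF. Consider one of the first $\ell$ steps. The index $i$ ranges over $p<i\le j$ throughout. Since $\theta_{p+1}'\le\mu_k$, Lemma 4(iii) gives $\omega_1\le\mu_k$ and $\theta_i'\ge\omega_{i-p}$.

Let $\mathcal X$ and $\mathcal Y$ be spanned by the active and by the locked vectors $u_i$, respectively. Let $\mathcal W_0$ be the orthogonal complement of $\mathcal Y$ in $\widetilde{\mathcal W}$. The residuals are orthogonal to $\mathcal Y$, so Lemma 4(ii) also holds for $\mathcal W_0$.

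Apply Lemma 1 to $\widetilde M$ and $\mathcal X\subseteq\mathcal W_0$. The first $\dim\mathcal X$ Ritz values on $\mathcal W_0$, labeled in order by the active indices as $\theta_i^+$, satisfy

$$\theta_i^+\ge\theta_i,\qquad \varepsilon(\theta_i^+)\le S(\ln F)^2\varepsilon_i.$$

For locked indices, put $\theta_i^+=\theta_i$. The Ritz vectors just obtained and the locked vectors $u_i$ form an orthonormal system in $\widetilde{\mathcal W}$. In this system, the matrix of $\widetilde M$ has diagonal entries $\theta_i^+$. Its eigenvalues $c_{p+1}\ge\dots\ge c_j$ satisfy

$$c_i\le\omega_{i-p}\le\theta_i'\le\mu_k.$$

Let $\Delta=\mu_k-\mu_{k+1}$. Define $f(t)=(t/(\Delta-t))^\beta$ for $0\le t\le\Delta/4$, and $f(t)=3^{-\beta}$ for $t\ge\Delta/4$. Inside the first interval, $f''$ has the sign of $2t-(1-\beta)\Delta\le0$. Thus, $f$ is nondecreasing and concave on $[0,\infty)$.

The diagonal of a symmetric matrix is obtained from its eigenvalues by a doubly stochastic matrix. Hence, by Jensen's inequality,

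$$\sum_if(\mu_k-\theta_i')\le\sum_if(\mu_k-c_i)\le\sum_if(\mu_k-\theta_i^+).$$

All $\theta_i'$ and $\theta_i^+$ lie in $[\theta_j,\mu_k]$. There, $f(\mu_k-\theta)=\varepsilon(\theta)^\beta$ because $\varepsilon_j\le1/3$. We have proved that

$$\sum_i(\varepsilon_i')^\beta\le\sum_{i\notin J}\varepsilon_i^\beta+S(\ln F)^{2\beta}\sum_{i\in J}\varepsilon_i^\beta. \tag{15}$$

The sequence $\varepsilon_i^\beta$ is nonnegative and nondecreasing in $i$. It is therefore a nonnegative combination of the indicator functions of the sets $\{h+1,\dots,j\}$, and (13) yields $\sum_{i\in J}\varepsilon_i^\beta\ge\alpha\sum_i\varepsilon_i^\beta$.

By (15), the sum of $\varepsilon_i^\beta$ is thus multiplied by at most $1-\alpha+\alpha S(\ln F)^{2\beta}$ in this step. As $2\beta\le1$, the function $\ln(1-\alpha+\alpha S(z)^{2\beta})$ is nondecreasing and concave. Now (14) follows from (12) and Jensen's inequality. □

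We can now drop all assumptions on the initial subspace. Each sequence $\theta_i^{(\ell)}$ is nondecreasing and bounded, so it has a limit. We call a maximal set of indices $\{p+1,\dots,p+s\}$ with a common limit a *group*. For a group, let

$$N(i)=|J\cap\{p+1,\dots,p+i\}|,\qquad i=0,\dots,s.$$

Let $N^*$ be the least concave function on $[0,s]$ with $N^*\ge N$ at the integers, and put

$$\alpha_i=N^*(i)-N^*(i-1),\qquad i=1,\dots,s. \tag{16}$$

Then $1\ge\alpha_1\ge\dots\ge\alpha_s\ge0$, and the sum of the $\alpha_i$ is the number of active indices in the group.

**Theorem 7** *Assume (1) and (2), with a fixed active set and an arbitrary initial subspace. Then the active residuals tend to zero, and the limit of every group containing an active index is an eigenvalue. If this limit is $\mu_{\min}$, the Ritz values of the group equal it from the start. Otherwise, write it as $\mu_k>\mu_{k+1}$. Then, with $\sigma$ given by (3),*

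$$\limsup_{\ell\to\infty}\big(\mu_k-\theta_{p+i}^{(\ell)}\big)^{1/\ell}\le\sigma^{2\alpha_i},\qquad i=1,\dots,s. \tag{17}$$

PROOF. The first claim follows from a monotonicity argument of the kind used by Crouzeix et al. (1994). Let $j\in J$ and $r_j\neq0$. Then $\theta_j>0$, since $M\ge0$. Apply (9) with $j$ in place of $p$ and with $x=P_{\mathcal W}r_j/\|P_{\mathcal W}r_j\|$. Here $b_j=\|P_{\mathcal W}r_j\|$, so (4) gives

$$(1-\gamma^2)\|r_j\|^2\le\mu_1\sum_{i=1}^j(\theta_i'-\theta_i).$$

The right-hand sides are summable over the steps. Hence $r_j\to0$, and the limit of $\theta_j$ is an eigenvalue.

Consider a group with limit $\mu_k>\mu_{k+1}$. We always have $\theta_{p+1}^{(\ell)}\le\mu_k$. After discarding finitely many steps, we also have $\theta_{p+s}^{(0)}>\mu_{k+1}$, $\varepsilon_{p+s}^{(0)}\le1/3$, and, if $p>0$, $\theta_p^{(0)}>\mu_k$.

Fix $i$, and let $g\ge i$ be the first integer with $N^*(g)=N(g)$. It exists because $N^*(s)=N(s)$. The slope of $N^*$ changes only at integers where $N^*=N$, so it equals $\alpha_i$ on $[i-1,g]$. By concavity,

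$$N(g)-N(h)\ge N^*(g)-N^*(h)\ge\alpha_i(g-h),\qquad 0\le h<g.$$

Thus, Theorem 6 applies with $j=p+g$ and $\alpha=\alpha_i$. Since $S(\ell^{-1}\ln K)\to\sigma$, it gives

$$\limsup_{\ell\to\infty}\big(\varepsilon_{p+i}^{(\ell)}\big)^{1/\ell}\le\big(1-\alpha_i+\alpha_i\sigma^{2\beta}\big)^{1/\beta}.$$

As $\beta\to0$, this power mean tends to the geometric mean $\sigma^{2\alpha_i}$. Finally, $\mu_k-\theta_{p+i}\le(\mu_k-\mu_{k+1})\varepsilon_{p+i}$. □

**Remark 8** *If the whole group is active, then all $\alpha_i=1$, however inaccurate the locked vectors outside it are. If exactly the last $a\ge1$ of its $s$ indices are active, then all $\alpha_i=a/s$. In particular, the locked Ritz values of such a group converge at least linearly. In general, (16) is the nonincreasing isotonic regression of the zero-one sequence marking the active indices; see Barlow et al. (1972).*

## 5 Examples of slowest convergence

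We first need a single-vector iteration that stays close to the bound (5) forever. It is a perturbation of the classical zigzag of steepest descent for a linear system. For $0<\delta\le1$, let

$$M_0=\operatorname{diag}(1,1-\delta,0),\qquad T_0^{-1}=\operatorname{diag}(1,1-\gamma,1+\gamma).$$

Throughout this section, $\mu_k=1$ and $\mu_{k+1}=1-\delta$.

**Lemma 9** *For every $\eta>0$, there are steepest ascent iterates $x_0,x_1,\dots$ for $M_0$ and $T_0$ whose errors $e_\ell=\varepsilon(\mu(x_\ell))$ satisfy $0<e_0<\eta$, $|e_{\ell+1}/e_\ell-\sigma^2|<\eta$ for all $\ell$, and $e_{\ell+1}/e_\ell\to\sigma^2$.*

PROOF. Write $x=(1,y)$ with small $y\in\mathbb R^2$. Put $H=\operatorname{diag}(\delta,1)$, $C=\operatorname{diag}(1-\gamma,1+\gamma)$, and

$$t=1-\mu(x)=\frac{(y,Hy)}{1+\|y\|^2}.$$

The trial plane is spanned by $x$ and $(0,w)$, where $w=C(H-tI)y+ty=CHy+O(\|y\|^3)$. The next iterate has $y'=y-\tau w$, with $(w,(H-t'I)y')=0$ and $0\le t'\le t$. In the variable $z=H^{1/2}y$, this means

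$$z'=z-\frac{(z,Dz)}{\|Dz\|^2}Dz+O(\|z\|^3),\qquad D=\operatorname{diag}(d_1,d_2)=\operatorname{diag}(\delta(1-\gamma),1+\gamma).$$

Also, $\varepsilon(\mu(x))=\delta^{-1}\|z\|^2(1+O(\|z\|^2))$.

Without the remainder, the slope $\rho=z_2/z_1$ is transformed by the involution $\rho\mapsto-d_1/(d_2\rho)$. It interchanges $\pm\rho_*$, where $\rho_*=\sqrt{d_1/d_2}$. At these two slopes, $\|z\|$ is multiplied by $(d_2-d_1)/(d_2+d_1)=\sigma\in(0,1)$.

Near $\pm\rho_*$, therefore, $\|z\|$ decreases geometrically, and two steps of the actual iteration change the slope by $O(\|z\|^2)$. Take initial slopes in a short closed interval centered at $\rho_*$, with a sufficiently small common initial norm. By induction, the slopes stay near $\pm\rho_*$, and those at even steps converge uniformly.

Their limit depends continuously on the initial slope and differs from it by $O(\|z^{(0)}\|^2)$. By the intermediate value theorem, some initial slope gives the limit $\rho_*$. The corresponding iterates have the stated properties. □

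**Theorem 10** *Let $0<\gamma<1$, $0<\delta\le1$, $m=s$, and $s\in J\subseteq\{1,\dots,s\}$. There are a matrix with $\mu_1=\dots=\mu_s$ and relative gap $\delta$, a fixed preconditioner satisfying (1), and a run of block steepest ascent with active set $J$, for which*

$$\lim_{\ell\to\infty}\big(\mu_s-\theta_i^{(\ell)}\big)^{1/\ell}=\sigma^{2\alpha_i}\qquad\text{for all } i=1,\dots,s.$$

PROOF. Let $M$ and $T$ be direct sums of $s$ copies of $M_0$ and $T_0$. Start with the vector $x_0$ of Lemma 9 in each summand. Whenever Ritz values coincide, choose Ritz vectors lying in individual summands.

Every trial subspace is then a direct sum of lines and planes, each of which contributes exactly one Ritz value above $1-\delta$. Thus, a step advances precisely $|J|$ of the $s$ copies along the sequence $x_0,x_1,\dots$. Since $\ln e_\ell=2\ell\ln\sigma+o(\ell)$, we obtain

$$\lim_{\ell\to\infty}\frac1\ell\sum_{i=1}^s\ln\varepsilon_i^{(\ell)}=2|J|\ln\sigma=\sum_{i=1}^s2\alpha_i\ln\sigma.$$

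The index $s$ is active and $\theta_s>1-\delta$, so all $s$ Ritz values tend to $1$ by Theorem 7. That theorem also bounds the upper limit of each $\ell^{-1}\ln\varepsilon_i^{(\ell)}$ by $2\alpha_i\ln\sigma$. Equality for the sum forces each term to converge to its bound. □

The last example shows that a delay proportional to $\ln K$ does occur. It uses step-dependent preconditioners and a Davidson iteration restarted after every two steps.

**Theorem 11** *For $0<\gamma<1$ and $0<\delta\le1$, there is $c=c(\gamma,\delta)>0$ with the following property. For arbitrarily large values of $K$, there are an iteration satisfying the assumptions of Theorem 2 and a step $\ell$ such that*

$$\varepsilon_j^{(\ell)}\ge\sigma^{2(\ell-c\ln K)}\varepsilon_j^{(0)}>0.$$

PROOF. Choose $0<\gamma'<\gamma$ with $\sigma(\gamma')^2>\sigma^3$. Lemma 9, applied with $\gamma'$, gives iterates $x_0,x_1,\dots$ with $e_{i+1}\ge\sigma^3e_i$ and $\mu(x_i)\ge1/2$. We normalize them. Define acute angles by

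$$\sin\varphi=\gamma,\qquad\sin\varphi'=\gamma',\qquad\cos\psi\cos\varphi'=\cos\varphi.$$

Let $M$ be the direct sum of $M_0$ and $p$ copies of $\operatorname{diag}(\Lambda,0)$, where $\Lambda>2$ is fixed below. In each copy, choose an orthonormal basis $u,v$ with

$$(u,Mu)=2,\qquad(v,Mv)=\Lambda-2,\qquad(u,Mv)^2=2(\Lambda-2).$$

The $p$ vectors $u$ are locked, and $x_0$ is active. Thus, $j=k=m=p+1$ and $K=(\Lambda-1)^p$. We show that two steps can lead from $x=x_i$ to $x_{i+1}$ while changing only one, previously unused, locked vector $u$.

Let $r$ be the residual of $x$. Let $d\perp x$ be a unit vector in the trial plane producing $x_{i+1}$, with $b=(r,d)>0$. Then

$$b\ge\|r\|\cos\varphi',\qquad\operatorname{dist}(r,\operatorname{span}\{x,d\})\le b\tan\varphi'.$$

In the first step, add $w=d\cos\psi+v\sin\psi$ to the current subspace, obtaining $\mathcal W_1$. Since $(r,w)\ge\|r\|\cos\varphi$, the converse of (4) provides a preconditioner for this step.

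The new active Ritz vector is $x'=\xi x+\tau w+\zeta u$, with Ritz value $\theta'\in[1/2,1]$. Eliminating $\zeta$ from the Galerkin equations for $u$ and $w$ gives

$$\xi b\cos\psi=\tau\left[\theta'-\mu(d)\cos^2\psi+\frac{(\Lambda-2)\theta'}{2-\theta'}\sin^2\psi\right].$$

The bracket is at least $\frac13(\Lambda-2)\sin^2\psi-1$. For any $\eta\in(0,1)$, we can therefore fix $\Lambda$, independently of $i$ and $p$, so that $|\tau|\le\eta|\xi|b$. Here $\xi\ne0$, since otherwise $\tau=0$ and $x'$ would be a multiple of $u$.

In the second step, take $\mathcal W_2=\mathcal W_1+\operatorname{span}\{d\}$, which contains $x,d,u,v$. The residual $r'=(M-\theta'I)x'$ satisfies

$$\|P_{\mathcal W_2}r'\|\ge|(r',d)|=|\xi b+\tau(\mu(d)-\theta')\cos\psi|\ge(1-\eta)|\xi|b,$$

$$\operatorname{dist}(r',\mathcal W_2)=\operatorname{dist}\big(M_0(\xi x+\tau d\cos\psi),\operatorname{span}\{x,d\}\big)\le(\tan\varphi'+\eta)|\xi|b.$$

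Choose $\eta$ so that $(\tan\varphi'+\eta)/(1-\eta)\le\tan\varphi$. Then this step, too, is realized by a preconditioner satisfying (1). It returns $x_{i+1}$ and replaces $u$ by an exact eigenvector for $\Lambda$.

After $\ell=2p$ steps,

$$\varepsilon_j^{(\ell)}=e_p\ge\sigma^{3p}e_0=\sigma^{2(\ell-p/2)}\varepsilon_j^{(0)}.$$

The claim follows with $c=1/(2\ln(\Lambda-1))$. □

**Remark 12** *In the first of the two steps, the Galerkin equation for $x$ gives $\theta'-\mu(x)=(\tau/\xi)\,b\cos\psi\le\eta b^2$. We can let $\eta\to0$ by letting $\Lambda\to\infty$. Hence, under soft locking, no one-step estimate holds with a factor below one that depends only on $\gamma$ and $\delta$.*

## Conclusion

Soft locking has two distinct effects. Locked Ritz values that have passed the target eigenvalue delay the steepest ascent estimate by at most $\gamma^{-2}\ln K$ steps. The order $\ln K$ is optimal in the class (1), (2), although we do not claim that the constant is. Locked Ritz values that share the target as their limit change the asymptotic factors to at most $\sigma^{2\alpha_i}$. When the last index of the group is active, these factors are collectively sharp for block steepest ascent. All our upper bounds apply to LOBPCG with soft locking, but they do not capture its acceleration over steepest ascent.
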